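\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\hg}{\widehat g}
\newcommand{\hb}{\widehat b}
\newcommand{\mh}{\widehat m}

\title{Exact Non-convex Rates for Dynamic Momentum Recalibration,\\ and a Speed-up over Static Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SGD with Filter (SGDF), introduced by Yao et al., mixes the momentum and the current gradient with a gain computed from the data. Its stated non-convex guarantee is $O(\log T/\sqrt T)$. That guarantee assumes bounded iterates and gradients and shows no advantage over ordinary momentum. We determine the rate exactly. For any fixed hyperparameters and symmetric, mean-square Lipschitz noise, the average squared gradient is at most $(1+o(1))\sqrt{2L\Delta v/T}$, where $v$ is the long-run variance of the filtered noise. The bound is dimension-free, needs neither boundedness assumption, and is attained, constant included. Linear momentum always has $v=\sigma^2$, whereas SGDF can make $v/\sigma^2$ arbitrarily small. On sparse noise for which every SGD schedule and every tuning of classical momentum has worst-case error $\Omega(1/\sqrt T)$, tuned SGDF achieves $O(\log\log T/(\sqrt T\log T))$ on all smooth objectives. Asymmetric noise adds a bias term, which we control by mini-batching or by one extra buffer.
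\end{abstract}

\section{Introduction}
Most optimizers in deep learning pass the stochastic gradients through a filter before taking a step. In classical momentum (CM) and the exponential moving average (EMA) the filter is linear. For an $L$-smooth objective with initial gap $\Delta$ and noise variance $\sigma^2$, plain SGD already brings the average squared gradient down to $(1+o(1))\sigma\sqrt{2L\Delta/T}$ in $T$ steps~\cite{GL}. No method improves on this order for all noise distributions~\cite{Arj}. A better filter must therefore use the shape of the noise.

Yao et al.~\cite{Yao} proposed the nonlinear filter SGDF and reported consistent gains over momentum in experiments. Their main non-convex theorem states the rate $O(\log T/\sqrt T)$ for bounded iterates and bounded stochastic gradients. This is weaker than the guarantee for SGD, so it cannot account for a gain. Its proof also treats the gain $K_t$ as independent of the current noise, although $K_t$ is computed from that noise.

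We keep this dependence, since it is what allows SGDF to outperform a linear filter, and we use no theorem from~\cite{Yao}. Adding a constant to all inputs of SGDF adds the same constant to its output, up to a short transient. The signal therefore passes through the filter unchanged, and only the noise is reshaped. Two statistics of the reshaped noise, its mean and its long-run variance, determine the rate.

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We prove a non-asymptotic bound for unmodified SGDF with leading term $\sqrt{2L\Delta v/T}$ under symmetric noise. In this setting we also remove the logarithm for the schedule $\alpha/\sqrt t$ of~\cite{Yao} (Theorem~\ref{thm:upper}).
\item We show that the leading term is exact, constant included (Theorem~\ref{thm:exact}).
\item We extend the analysis to asymmetric noise. A recentred SGDF keeps the same leading term for all i.i.d.\ additive noise. With a different weight it is minimax optimal under bounded variance alone (Theorem~\ref{thm:skew}).
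\item We show that on sparse noise SGDF goes below the $T^{-1/2}$ lower bounds for SGD and static momentum (Theorem~\ref{thm:sep}).
\end{itemize}

\section{The Gradient Filtering Problem}\label{sec:setting}
\subsection{Setting}
We write $|x|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$. The iterates start from a deterministic $\theta_1$ and follow $\theta_{t+1}=\theta_t-\alpha_t\hg_t$. We measure
\[
\Err(T)=\frac1T\sum_{t=1}^T\E|\nabla f(\theta_t)|^2 ,
\]
which is at least the criterion $\min_{t\le T}\E|\nabla f(\theta_t)|^2$ of~\cite{Yao}.

\begin{assumption}\label{ass}
The stochastic gradient is $g_t=\nabla f(\theta_t)+\zeta(\theta_t,\xi_t)$, with $\zeta$ measurable and the samples $\xi_t$ independent. For all $t,\theta,\theta'$:
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $\nabla f$ is $L$-Lipschitz and $f(\theta_1)-\inf f\le\Delta$, where $L,\Delta>0$.
\item $\E\zeta(\theta,\xi_t)=0$ and $\|\zeta(\theta,\xi_t)\|\le\sigma$.
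\item $\|\zeta(\theta,\xi_t)-\zeta(\theta',\xi_t)\|\le\ell|\theta-\theta'|$.
\end{enumerate}
\end{assumption}
Condition (A3) holds when the sample losses are $\ell$-smooth. It holds with $\ell=0$ for \emph{additive} noise, $\zeta(\theta,\xi_t)=\xi_t$. This is the noise model in the non-convex theorem of~\cite{Yao}, with independence read as mutual independence. We index the samples by $t\in\mathbb Z$. Those with $t\le0$ occur only in the analysis and may be chosen freely subject to the assumption. An i.i.d.\ sequence is extended as an i.i.d.\ sequence.

\begin{definition}\label{def:filter}
Let $A\ge1$ and $0<q<1$. For a history $x=(x_0,x_1,\dots)$, most recent input first, put $|x|_q=\sum_kq^k|x_k|$. A measurable rule $(g_1,\dots,g_t)\mapsto\hg_t$ is a \emph{filter} if there is a map $\Phi$ on $\{|x|_q<\infty\}$ such that:
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item $|\Phi(x)-\Phi(y)|\le A|x-y|_q$.
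\item $\Phi(0)=0$ and $\Phi(x_0+z,x_1+z,\dots)=\Phi(x)+z$ for every vector $z$.
\item $|\hg_t-\Phi(g_t,\dots,g_1,0,0,\dots)|\le Aq^t\sum_{j=1}^t|g_j|$.
\end{enumerate}
It is \emph{element-wise} if it applies one scalar filter to every coordinate. It is \emph{linear} if, in addition, $\Phi(x)=\sum_kw_kx_k$ with scalar weights.
\end{definition}
The unified momentum rule of~\cite{Yao},
\begin{equation}\label{eq:mom}
m_t=\beta m_{t-1}+ug_t,\qquad\theta_{t+1}=\theta_t-\alpha m_t,\qquad m_0=0,
\end{equation}
contains SGD, EMA and CM. It is a linear filter once $u/(1-\beta)$ is moved into the step size. Quasi-hyperbolic momentum~\cite{QHM} is also linear.

Throughout, $C$ denotes a constant that depends only on $A$ and $q$ and is at most a fixed power of $2A/(1-q)$. Its value may change from line to line.

\subsection{Bias and Long-Run Variance}
Let $\F_t=\sigma(\xi_j:j\le t)$, $\E_t=\E[\,\cdot\mid\F_t]$ and $P_t=\E_t-\E_{t-1}$.

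\begin{definition}
For a fixed $\theta$, let
\[
N^\theta_t=\Phi\big(\zeta(\theta,\xi_t),\zeta(\theta,\xi_{t-1}),\dots\big),\qquad D^\theta_t=\sum_{k\ge0}P_tN^\theta_{t+k}.
\]
The \emph{bias} and the \emph{long-run variance} of the filter are
\[
B=\sup_{t,\theta}|\E N^\theta_t|,\qquad v=\sup_{t,\theta}\|D_t^\theta\|^2 .
\]
\end{definition}
Thus $D^\theta_t$ is the total effect of the sample $\xi_t$ on all present and future outputs. The next lemma is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
We have $B\le C\sigma$ and $\sqrt v\le C\sigma$. For i.i.d.\ samples,
\[
\|D_0^\theta\|^2=\lim_{T\to\infty}\frac1T\Big\|\sum_{t=1}^T(N^\theta_t-\E N_t^\theta)\Big\|^2 .
\]
Every linear filter has $B=0$ and $D^\theta_t=\zeta(\theta,\xi_t)$.
\end{lemma}
Linear momentum can reduce the variance of a single output, but it leaves the long-run variance unchanged.

\section{Method and Guarantees}
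\subsection{SGDF as a Filter}\label{sec:sgdf}
With $\rho_t\equiv0$, Algorithm~\ref{alg} is the method of~\cite{Yao}, with the parameter index shifted by one. ``SGDF'' always means this case. The recentring buffer $\hb_t$ is used only in Theorem~\ref{thm:skew}(b) and (c).

\begin{algorithm}[ht]
\caption{SGDF~\cite{Yao}, with optional recentring. Operations are element-wise.}\label{alg}
\begin{algorithmic}[1]
\State Choose $\beta_1,\beta_2\in[0,1)$ and $\gamma,\varepsilon>0$. Set $c=\frac{1-\beta_1}{1+\beta_1}$ and $m_0=s_0=\hb_1=0$.
\For{$t=1,2,\dots$}
\State $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$,\quad $s_t=\beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2$
\State $\mh_t=m_t/(1-\beta_1^t)$,\quad $\widehat s_t=c\,s_t(1-\beta_1^{2t})/(1-\beta_2^t)$
\State $K_t=\widehat s_t/(\widehat s_t+(g_t-\mh_t)^2+\varepsilon)$,\quad $\hg_t=\mh_t+K_t^\gamma(g_t-\mh_t)$
\State $\theta_{t+1}=\theta_t-\alpha_t(\hg_t-\hb_t)$,\quad $\hb_{t+1}=\hb_t+\rho_t(\hg_t-g_t-\hb_t)$
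\EndFor
\end{algorithmic}
\end{algorithm}

We call the noise \emph{symmetric} if each coordinate of each $\zeta(\theta,\xi_t)$ has a symmetric law. The coordinates may be dependent. The Gaussian model from which SGDF was derived is an example.

\begin{lemma}\label{lem:sgdf}
SGDF is an element-wise filter. The quantities $A$ and $1/(1-q)$ are bounded by polynomials in $1/(1-\beta_1)$ and $1/(1-\beta_2)$, uniformly in $\gamma$, $\varepsilon$ and the dimension. For symmetric noise, $B=0$.
\end{lemma}
The proof is in Appendix~\ref{app:sgdf}.

\subsection{Non-convex Convergence Analysis}
The next two theorems are proved in Appendices~\ref{app:upper} and~\ref{app:exact}.

\begin{theorem}[Convergence for non-convex objectives]\label{thm:upper}
Let Assumption~\ref{ass} hold and put $\Lambda=L+\ell$. SGDF, and more generally every filter, satisfies the following.
\begin{enumerate}[label=(\alph*),leftmargin=*]
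\item If $T\ge3$, $\alpha_t\equiv\alpha$ and $\alpha\Lambda\log^2T\le1/C$, then
\begin{equation}\label{eq:main}
\sqrt{\Err(T)}\le B+\sqrt{\frac{\Delta}{\alpha T}+\frac{\alpha Lv}{2}}
+C\Big(\alpha\Lambda\sigma\log T+\sqrt{\frac{\sigma^2+\Lambda\Delta}{T}}\Big).
\end{equation}
In particular, if $B=0$, $v>0$ and $\alpha=\sqrt{2\Delta/(LvT)}$, then
\[
\Err(T)\le\sqrt{\frac{2L\Delta v}{T}}+O\Big(\frac{\log T}{T^{3/4}}\Big).
\]
\item Let $B=0$ and $\alpha_t=\alpha/\sqrt t$ with any $\alpha>0$. If $\E f(\theta_t)-\inf f\le\bar\Delta$ for all $t$, then
\[
\min_{t\le T}\E|\nabla f(\theta_t)|^2\le\Big(\frac{2\bar\Delta}{\alpha}+\frac{\alpha Lv}{\sqrt2}\Big)\frac1{\sqrt T}+O\Big(\frac{\log T}{T^{3/4}}\Big).
\]
\end{enumerate}
\end{theorem}
Part (a) assumes no bound on the iterates or the gradients. The hypothesis on $\bar\Delta$ in part (b) follows from the bounded-iterate assumption of~\cite{Yao}.

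\begin{theorem}[Exactness]\label{thm:exact}
Fix an element-wise filter and an i.i.d.\ additive noise on $\R^{d+1}$ whose last coordinate is zero. If $B=0$ and $v>0$, then
\[
\lim_{T\to\infty}\sqrt T\,\inf_{\alpha>0}\,\sup_f\,\Err(T)=\sqrt{2L\Delta v},
\]
where $\alpha$ ranges over constant step sizes and $f$ over the functions satisfying (A1).
\end{theorem}
The number of iterations needed for a small target accuracy is therefore proportional to $v$. To leading order, $\beta_1,\beta_2,\gamma$ and $\varepsilon$ matter only through this quantity.

\subsection{Asymmetric Noise}
\begin{remark}\label{rem:bias}
The term $B$ in \eqref{eq:main} is needed. For i.i.d.\ additive noise, $f(\theta)=L|\theta|^2/2$ and $\alpha=T^{-1/2}$, we have $\Err(T)\to B^2$. For SGDF, $B$ can be positive even when the noise is bounded. So unbiasedness of the noise cannot replace the condition $B=0$.
\end{remark}

\begin{theorem}[Convergence without symmetry]\label{thm:skew}
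Let (A1) and (A2) hold, let $T\ge3$, and run Algorithm~\ref{alg} with a constant step size.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Mini-batches.} Let the samples be i.i.d., let (A3) hold, and suppose that
\[
\Gamma^2=\sup_\theta\sum_i\Big(\frac{\E|\zeta_i(\theta,\xi)|^3}{\E\zeta_i(\theta,\xi)^2}\Big)^2<\infty\qquad(0/0=0).
\]
Then SGDF with batch size $k$ has $B\le C\Gamma/k$. Given $S$ samples, the choices $k=\lceil S^{1/4}\rceil$, $T=\lfloor S/k\rfloor$ and $\alpha=S^{-1/4}$ yield $\Err(T)=O(S^{-1/2})$.
\item \textbf{Any i.i.d.\ additive noise.} If $\rho_t=1/t$ and $\alpha L\le1/C$, then
\[
\sqrt{\Err(T)}\le\sqrt{\frac\Delta{\alpha T}+\frac{\alpha Lv}2}+C\Big(\alpha L\sigma+\sqrt{\frac{\sigma^2\log T+L\Delta}{T}}\Big).
\]
\item \textbf{Any noise.} If $\rho_t\equiv1/2$ and $\alpha=\min\{1/(CL),\sqrt{\Delta/(L\sigma^2T)}\}$, then
\[
\Err(T)\le C\big(L\Delta/T+\sigma\sqrt{L\Delta/T}\big).
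\]
\end{enumerate}
\end{theorem}
Bounded noise always has $\Gamma<\infty$. Part (c) uses neither symmetry, nor (A3), nor bounded iterates or gradients, and it matches the minimax order of~\cite{Arj}. The remark and the theorem are proved in Appendix~\ref{app:skew}.

\section{Comparison with Static Momentum}\label{sec:sep}
We now compute $v$ for two sparse additive noises on $\R^{d+1}$. Here $\sigma>0$, the $\mathbf e_i$ are the coordinate vectors, and the signs are independent and uniform.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item $\xi_t=\pm\sigma\mathbf e_{J_t}$, with $J_t$ independent and uniform on $\{1,\dots,d\}$.
\item $\xi_t=\pm\sigma\mathbf e_t$ for $1\le t\le d=T-1$, and $\xi_t=0$ otherwise.
\end{enumerate}
Noise (S2) is the one in the lower bound of Drori and Shamir~\cite[Theorem~2 and its proof]{DS}. For every deterministic step-size sequence, they construct an $f$ satisfying (A1) on which SGD has
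\begin{equation}\label{eq:DS}
|\nabla f(\theta_t)|^2=\frac{\sigma\big(\sqrt{64L\Delta(T-1)+9\sigma^2}-3\sigma\big)}{16(T-1)}\sim\frac\sigma2\sqrt{\frac{L\Delta}T}\qquad\text{for all }t\le T.
\end{equation}
The results of this section are proved in Appendix~\ref{app:sep}.

\subsection{Fixed Hyperparameters}
Let $\varphi$ be the scalar version of $\Phi$ for SGDF, and let $\mathbf 1_k$ be the history with a single $1$ at lag $k$. The fraction of an isolated impulse that passes through the filter is
\[
\kappa=\frac1\sigma\sum_{k\ge0}\varphi(\sigma\mathbf 1_k).
\]

\begin{lemma}\label{lem:kappa}
For SGDF, $|\sqrt v-\kappa\sigma|\le C\sigma/\sqrt d$ under (S1), and $\sqrt v=\kappa\sigma$ under (S2). Moreover, with $\nu=1-\beta_1$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For all $\beta_1,\beta_2\in(0,1)$ and $\gamma>0$, we have $0<\kappa<1$ once $\varepsilon/\sigma^2$ is small enough.
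\item For $\beta_1=0.99$, $\beta_2=\beta_1^2$ and $\gamma=1/2$, we have $\kappa<1/3$ once $\varepsilon/\sigma^2$ is small enough.
\item If $\beta_2=\beta_1^2$, $\nu\le1/2$ and $\varepsilon\le\nu^4\sigma^2$, then $\kappa\le2\nu+\nu^{2\gamma}+\gamma\log9$.
\end{enumerate}
\end{lemma}
Under (S1) in high dimension, Theorem~\ref{thm:exact} and part (a) give SGDF a strictly smaller worst-case constant than every fixed linear filter. With the parameters in (b), it needs asymptotically less than one ninth as many iterations. By (c), the ratio can be made arbitrarily small.

\subsection{Tuned Hyperparameters}
When both methods are tuned to the horizon, their rates differ in order.

\begin{theorem}[Separation]\label{thm:sep}
Fix $L,\Delta,\sigma>0$. Let the noise be (S2), or (S1) with $d\ge T$. There are absolute constants $a,c_0,C_0>0$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
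\item For all $T\ge4$, $\alpha,u>0$ and $\beta\in[0,1)$, the momentum rule \eqref{eq:mom} has
\[
\sup_f\Err(T)\ge c_0\min\big\{L\Delta,\ \sigma\sqrt{L\Delta/T}\big\}.
\]
\item Let $\lambda_T=\log\log T/\log T$. Run SGDF with
\[
\beta_1=1-T^{-a},\quad\beta_2=\beta_1^2,\quad\gamma=\frac{\lambda_T}{2a},\quad\varepsilon\le T^{-4a}\sigma^2,\quad\alpha=\frac1{\lambda_T}\sqrt{\frac{\Delta}{L\sigma^2T}}.
\]
Then, for all sufficiently large $T$,
\[
\sup_f\Err(T)\le C_0\,\sigma\sqrt{\frac{L\Delta}{T}}\cdot\frac{\log\log T}{\log T}.
\]
\end{enumerate}
Both suprema are over the functions satisfying (A1).
\end{theorem}

\begin{table}[ht]
\centering
\caption{Worst-case value of $\Err(T)$ under noise (S2), in units of $\sigma\sqrt{L\Delta/T}$, as $T\to\infty$.}
\begin{tabular}{lll}
\toprule
Method & Error & Source\\
\midrule
SGD, any schedule & $\ge1/2-o(1)$ & Eq.~\eqref{eq:DS}\\
EMA or CM, any tuning & $\ge c_0$ & Theorem~\ref{thm:sep}(a)\\
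SGDF, parameters of Lemma~\ref{lem:kappa}(b) & $\le\sqrt2/3+o(1)$ & Theorem~\ref{thm:upper}(a)\\
SGDF, tuned & $O(\log\log T/\log T)$ & Theorem~\ref{thm:sep}(b)\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
The closest work is~\cite{Yao}, to which the algorithm is due. For SGD, the upper bound of Ghadimi and Lan~\cite{GL} and the lower bound of Drori and Shamir~\cite{DS} agree up to a factor $2\sqrt2$. Our hard instance follows~\cite{DS} in pairing a direction of constant slope with noisy directions. Wang and Yurtsever~\cite{WY} give a unified analysis of linear momentum methods without bounded gradients. Karimi et al.~\cite{KMMW} prove a rate $O(\log T/\sqrt T)$, plus a bias term, for stochastic approximation with Markov noise. They assume uniformly bounded noise and a bounded, Lipschitz solution of the Poisson equation. Theorem~\ref{thm:upper} needs neither and has the exact leading constant.

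That a nonlinearity can reduce the asymptotic variance of stochastic approximation goes back to Polyak and Tsypkin~\cite{PT}. Armacki et al.~\cite{Arm} obtain non-convex rates of order $T^{-1/2}$, up to logarithms, for memoryless nonlinearities under symmetric noise. They allow heavy tails, which we do not. Dereich et al.~\cite{DJ,DDJW} identified the roles of symmetry and batch size in the bias of Adam. Lemma~\ref{lem:sgdf} and Theorem~\ref{thm:skew}(a) carry those two ideas over to SGDF. The separations from SGD proved for AdaGrad~\cite{JMM} and Muon~\cite{Tao} use coordinate-wise or matrix geometry. Ours uses Euclidean smoothness and concerns the dependence on $T$.

Our proofs use Gordin's martingale decomposition~\cite{Gor}, coupling estimates in the style of Wu~\cite{Wu}, and the parameter-freezing technique of stochastic approximation~\cite{BMP}. Recentring with a constant weight is a form of error feedback, and the auxiliary iterate in Lemma~\ref{lem:descent} is the one used in that literature~\cite{EF}.

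\section{Discussion and Future Work}
SGDF was designed to reduce the error of a single gradient estimate. Theorem~\ref{thm:exact} shows that the long-run variance is what matters for optimization, and it would be useful to tune the filter from an online estimate of $v$.

The speed-up in Theorem~\ref{thm:sep} is logarithmic and is proved only for sparse noise. It does not conflict with~\cite{Arj}, whose lower bound uses a different oracle. We do not claim that SGDF is the best algorithm for sparse noise. We also leave open whether the leading term $\sqrt{2L\Delta v/T}$ can be kept when the noise is both asymmetric and dependent on $\theta$.

\section{Conclusion}
When the bias of SGDF vanishes, its worst-case non-convex rate is $\sqrt{2L\Delta v/T}$, without bounded iterates or gradients. A data-dependent gain can lower $v$, while a fixed linear filter cannot. On sparse noise this makes SGDF provably faster than SGD and static momentum.

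\appendix
\begin{center}\Large\textbf{Appendix}\end{center}
Every constant $C$ below is formed from $A$, $1/(1-q)$ and absolute constants by a bounded number of sums and products. This gives the polynomial dependence stated in Section~\ref{sec:setting}.

\section{Bias and Long-Run Variance (Section~\ref{sec:setting} in main paper)}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
We drop the superscript $\theta$. By (F1), $\Phi(0)=0$ and Minkowski's inequality, $\|N_t\|\le A\sigma/(1-q)$. This bounds $B$.

Replace the input at time $t$ by zero. This changes $N_{t+k}$ by at most $A\sigma q^k$ in $L^2$. The resulting variable does not involve $\xi_t$, so $P_t$ annihilates it. Since $P_t$ is an orthogonal projection,
\begin{equation}\label{eq:proj}
\|P_tN_{t+k}\|\le A\sigma q^k,
\end{equation}
which bounds $v$. Replacing all inputs before time $t$ by zero gives, in the same way, $\|\E_{t-1}N_{t+k}-\E N_{t+k}\|\le C\sigma q^k$. Hence
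\[
U_t=\sum_{k\ge0}(\E_{t-1}N_{t+k}-\E N_{t+k})
\]
converges in $L^2$ and is $\F_{t-1}$-measurable. Subtracting the series for $U_{t+1}$ gives
\begin{equation}\label{eq:gordin}
N_t-\E N_t=D_t+U_t-U_{t+1},\qquad\|U_t\|\le C\sigma .
\end{equation}
The $D_t$ are martingale differences, and they are stationary when the samples are i.i.d. Summing \eqref{eq:gordin} gives the limit formula.

For a linear filter, $\E N_t=0$ and $P_tN_{t+k}=w_k\zeta(\theta,\xi_t)$. By (F2), $\sum_kw_k=1$.
\end{proof}

\section{Filter Properties of SGDF (Section~\ref{sec:sgdf} in main paper)}\label{app:sgdf}
\begin{proof}[Proof of Lemma~\ref{lem:sgdf}]
Put $\tau=\sqrt{c(1-\beta_2)}$ and $q=\frac12(1+\max\{\beta_1,\sqrt{\beta_2}\})$. For a scalar history $x$, define
\[
M_j(x)=(1-\beta_1)\sum_{i\ge0}\beta_1^ix_{j+i},\qquad R_j(x)=x_j-M_j(x),\qquad Q(x)=\Big(\sum_{j\ge0}\beta_2^jR_j(x)^2\Big)^{1/2},
\]
\[
\varphi(x)=M_0(x)+\psi\big(R_0(x),\tau Q(x)\big),\qquad\psi(r,y)=rK^\gamma,\qquad K=\frac{y^2}{y^2+r^2+\varepsilon}.
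\]
Let $\Phi$ apply $\varphi$ to each coordinate. Adding a constant to $x$ shifts $M_0$ and leaves every $R_j$ unchanged, so (F2) holds. The map $\varphi$ is odd. Under symmetric noise, the history of each coordinate has the same law as its negative, so $B=0$.

\paragraph{Derivatives of $\psi$.} For $y>0$,
\[
\partial_r\psi=K^\gamma-2\gamma K^\gamma\frac{r^2}{y^2+r^2+\varepsilon},\qquad y\,\partial_y\psi=2\gamma K^\gamma(1-K)\,r .
\]
The fraction is at most $1-K$, and $2\gamma K^\gamma(1-K)\le2K^\gamma\log(1/K^\gamma)\le2/e$. Therefore
\begin{equation}\label{eq:der}
|\partial_r\psi|\le1,\qquad|y\,\partial_y\psi|\le|r| .
\end{equation}
Also, $\psi$ is continuous and $\psi(\cdot,0)=0$.

\paragraph{Property (F1).} The point $(R_0(x),\tau Q(x))$ lies in the convex cone $\{y\ge\tau|r|\}$. On this cone, away from its apex, $|\partial_y\psi|\le1/\tau$. Since $M_0$ and $R_0$ are linear and $Q$ is a seminorm,
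\[
|\varphi(x)-\varphi(x')|\le|M_0(z)|+|R_0(z)|+Q(z),\qquad z=x-x'.
\]
Let $Z=(\sum_kq^{2k}z_k^2)^{1/2}$. Then $|z_k|\le q^{-k}Z$, so $|M_j(z)|+|R_j(z)|\le C'q^{-j}Z$ and $Q(z)\le C'Z$. Here $C'$ is polynomial in $1/(1-\beta_1/q)$ and $1/(1-\beta_2/q^2)$. Squaring and summing over coordinates gives
\[
|\Phi(x)-\Phi(x')|\le2C'\Big(\sum_kq^{2k}|x_k-x_k'|^2\Big)^{1/2}\le2C'|x-x'|_q .
\]

\paragraph{Property (F3).} Let $\pi_t=(1-\beta_1^{2t})/(1-\beta_2^t)$. In each coordinate,
\[
\varphi(g_t,\dots,g_1,0,\dots)=m_t+\psi(g_t-m_t,\sqrt{cs_t}),\qquad\hg_t=\mh_t+\psi(g_t-\mh_t,\sqrt{\pi_tcs_t}).
\]
By \eqref{eq:der}, these differ by at most $2|\mh_t-m_t|+\frac12|g_t-m_t|\,|\log\pi_t|$. The same bound then holds for the vectors. Finally,
\[
|\mh_t-m_t|\le\beta_1^t\sum_{j\le t}|g_j|,\qquad|g_t-m_t|\le2\sum_{j\le t}|g_j|,\qquad|\log\pi_t|\le\frac{\beta_1^{2t}}{1-\beta_1^2}+\frac{\beta_2^t}{1-\beta_2}.\qedhere
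\]
\end{proof}

\section{Non-convex Convergence (Theorem~\ref{thm:upper} in main paper)}\label{app:upper}
Fix $T$. For the analysis, set $\theta_t=\theta_1$ for $t<1$ and $\theta_t=\theta_{T+1}$ for $t>T+1$. Each $\theta_t$ is $\F_{t-1}$-measurable. It is square integrable by induction, because the updates grow at most linearly. Put
\[
\zeta_t=\zeta(\theta_t,\xi_t),\quad N_t=\Phi(\zeta_t,\zeta_{t-1},\dots),\quad\delta_t=\|\theta_{t+1}-\theta_t\|,\quad w=\sigma+\sqrt{2L\Delta}.
\]
Then $\|N_t\|\le C\sigma$. For a sequence $Y=(Y_t)$, write $[Y]=(T^{-1}\sum_{t=1}^T\|Y_t\|^2)^{1/2}$, and let $X=\sqrt{\Err(T)}$. We use the standard inequality $|\nabla f|^2\le2L(f-\inf f)$.

\begin{lemma}[Separating signal and noise]\label{lem:split}
Under (A1) and (A2), the error $e^\circ_t=\hg_t-\nabla f(\theta_t)-N_t$ satisfies
\begin{equation}\label{eq:split}
\|e_t^\circ\|\le C\Big(tq^tw+L\sum_{k=1}^{t-1}kq^k\delta_{t-k}\Big),\qquad[e^\circ]\le C\Big(\frac w{\sqrt T}+L[\delta]\Big).
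\end{equation}
Suppose also that $\alpha_t\equiv\alpha\le1/(CL)$, and that $\rho_t\equiv0$, $\rho_t\equiv1/2$ or $\rho_t=1/t$. Then
\begin{equation}\label{eq:split2}
[e^\circ]\le C\Big(\frac w{\sqrt T}+\alpha L(X+\sigma)\Big),\qquad[\delta]\le C\alpha W,\qquad W:=X+\sigma+\frac w{\sqrt T}.
\end{equation}
\end{lemma}
\begin{proof}
Let $G_j=\sigma+\|\nabla f(\theta_j)\|$. By (F2), $\nabla f(\theta_t)+N_t$ is the value of $\Phi$ at the history $(\zeta_{t-k}+\nabla f(\theta_t))_{k\ge0}$. Compare this history with $(g_t,\dots,g_1,0,\dots)$. By (F1) and (F3),
\[
\|e_t^\circ\|\le AL\sum_{k=1}^{t-1}q^k\sum_{i=1}^k\delta_{t-i}+\frac{Aq^t}{1-q}G_t+Aq^t\sum_{j=1}^tG_j .
\]
Since $G_j\le w+L\sum_{i<j}\delta_i$, we have $\sum_{j\le t}G_j\le tw+L\sum_{k=1}^{t-1}k\delta_{t-k}$. This gives the first bound in \eqref{eq:split}. Young's convolution inequality gives the second.

In all three cases $[\hb]\le2[\hg-g]$. For $\rho_t=1/t$ this is Hardy's inequality, because $\hb_{t+1}$ is the mean of $\hg_j-g_j$ over $j\le t$. For $\rho_t\equiv1/2$ it is Young's inequality. Since $\hg_t-g_t=N_t-\zeta_t+e_t^\circ$,
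\[
[\delta]\le\alpha\big([g]+3[\hg-g]\big)\le C\alpha\big(X+\sigma+[e^\circ]\big).
\]
Insert this in \eqref{eq:split} and absorb $C\alpha L[e^\circ]$ into the left side.
\end{proof}

The next lemma extends \eqref{eq:gordin} to noise that depends on the moving iterate.

\begin{lemma}[Decomposition along the trajectory]\label{lem:mart}
Let Assumption~\ref{ass} hold. For an integer $n\ge1$, put $\omega_t=\ell\sum_{|j-t|\le n}\delta_j+\sigma q^n$. Then
\[
N_t=D_t+U_t-U_{t+1}+\E_{t-n}N_t,
\]
where $\E_{t-1}D_t=0$, $U_t$ is $\F_{t-1}$-measurable, and
\[
\|U_t\|\le Cn\sigma,\qquad\|\E_{t-n}N_t\|\le B+C\omega_t,\qquad\|D_t\|\le\sqrt v+Cn\omega_t .
\]
\end{lemma}
\begin{proof}
Define
\[
Z_t=N_t-\E_{t-n}N_t,\qquad D_t=\sum_{k=0}^{n-1}P_tN_{t+k},\qquad U_t=\sum_{k=0}^{n-1}\E_{t-1}Z_{t+k}.
\]
We have $\E_tZ_{t+n}=0$, and $P_tZ_{t+k}=P_tN_{t+k}$ for $0\le k<n$. Hence $U_t-U_{t+1}=Z_t-D_t$. The bound on $U_t$ follows from $\|N_s\|\le C\sigma$.

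Fix $t$ and let $\vartheta=\theta_{t-n+1}$, which is $\F_{t-n}$-measurable. Put $\tilde\xi_j=\xi_j$ for $j>t-n$. For $j\le t-n$, let $\tilde\xi_j$ be a fresh independent copy of $\xi_j$. The sequence $\tilde\xi$ has the law of $\xi$ and is independent of $\F_{t-n}$. Define
\[
\tilde N_s=\Phi\big(\zeta(\vartheta,\tilde\xi_s),\zeta(\vartheta,\tilde\xi_{s-1}),\dots\big).
\]
For $j>t-n$, the pair $(\theta_j,\vartheta)$ is independent of $\xi_j$. So (A3) gives $\|\zeta_j-\zeta(\vartheta,\tilde\xi_j)\|\le\ell\|\theta_j-\vartheta\|$. For $j\le t-n$, this norm is at most $2\sigma$. By (F1),
\begin{equation}\label{eq:freeze}
\|N_s-\tilde N_s\|\le C\omega_t\qquad(t\le s<t+n).
\end{equation}
Given $\F_{t-n}$, the process $\tilde N$ has the law of $N^\theta$ at $\theta=\vartheta$. Thus $|\E[\tilde N_t\mid\F_{t-n}]|\le B$, and \eqref{eq:freeze} bounds $\E_{t-n}N_t$.

Define $\tilde P_t$ like $P_t$, after adjoining the fresh copies to $\F_t$ and $\F_{t-1}$. Then $\tilde P_tN_s=P_tN_s$. Given $\F_{t-n}$, the sum $\sum_{k<n}\tilde P_t\tilde N_{t+k}$ has the law of $\sum_{k<n}P_tN_{t+k}^\theta$ at $\theta=\vartheta$. By \eqref{eq:proj}, its norm is at most $\sqrt v+C\sigma q^n$. By \eqref{eq:freeze}, it is within $Cn\omega_t$ of $D_t$.
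\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let $f$ be $L$-smooth and bounded below, and let the steps be non-increasing. Suppose that for $t_0\le t\le T$,
\[
\theta_{t+1}=\theta_t-\alpha_t\big(\nabla f(\theta_t)+D_t+U_t-U_{t+1}+e_t\big),
\]
where all terms are square integrable, $\theta_t$ and $U_t$ are $\F_{t-1}$-measurable, and $\E_{t-1}D_t=0$. In this lemma, $[\,\cdot\,]$ is the root mean square over $t_0\le t\le T$ with weights proportional to $\alpha_t$, and $X=[\nabla f(\theta)]$. Put
\[
h=L\alpha_{t_0},\quad e_t'=e_t-\Big(1-\frac{\alpha_{t+1}}{\alpha_t}\Big)U_{t+1},\quad\sqrt{\Delta'}=\sqrt{\E f(\theta_{t_0})-\inf f}+\alpha_{t_0}\sqrt{L/2}\,\|U_{t_0}\| .
\]
Then
\[
X\le\Big(\frac{\Delta'}{\sum_{t=t_0}^T\alpha_t}+\frac h2[D]^2\Big)^{1/2}+[e']+2h\big(X+[D]+[U]\big).
\]
\end{lemma}
\begin{proof}
The point $z_t=\theta_t-\alpha_tU_t$ is $\F_{t-1}$-measurable, and
\[
z_{t+1}=z_t-\alpha_t\big(\nabla f(\theta_t)+D_t+e'_t\big).
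\]
We have $\E\langle\nabla f(z_t),D_t\rangle=0$ and $|\nabla f(z_t)-\nabla f(\theta_t)|\le h|U_t|$. Smoothness gives
\[
\sqrt{f(z)-\inf f}\le\sqrt{f(\theta)-\inf f}+\sqrt{L/2}\,|z-\theta|,
\]
so $\E f(z_{t_0})-\inf f\le\Delta'$. Sum the smoothness inequality for $\E f(z_{t+1})-\E f(z_t)$ and apply Cauchy--Schwarz:
\[
X^2\le\frac{\Delta'}{\sum\alpha_t}+X[e']+h[U]\big(X+[e']\big)+\frac h2\big([D]+X+[e']\big)^2 .
\]
If $X\le[e']$, the claim is immediate. Otherwise $X+[e']\le2X$, and so $X^2\le P+XY$ with
\[
P=\frac{\Delta'}{\sum\alpha_t}+\frac h2[D]^2,\qquad Y=[e']+2h\big(X+[D]+[U]\big).
\]
This implies $X\le\sqrt P+Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $n=\lceil\log T/(1-q)\rceil$, so that $q^n\le1/T$ and $n\le C\log T$. By Lemmas~\ref{lem:split} and~\ref{lem:mart}, Lemma~\ref{lem:descent} applies with $e_t=e_t^\circ+\E_{t-n}N_t$.

\paragraph{Part (a).} Take $t_0=1$, so that $e'=e$. The step-size condition ensures $\alpha\Lambda n^2\le1$. Since $\delta_t=0$ outside $1\le t\le T$, \eqref{eq:split2} gives
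\[
[\omega]\le(2n+1)\ell[\delta]+\sigma/T\le C\alpha\Lambda nW+\sigma/T .
\]
Therefore
\[
[e]\le B+C\Big(\alpha\Lambda nW+\frac w{\sqrt T}\Big),\qquad[D]\le\sqrt v+C\Big(\alpha\Lambda n^2W+\frac{n\sigma}T\Big)\le CW,
\]
\[
[U]\le Cn\sigma,\qquad\sqrt{\Delta'}\le\sqrt\Delta+C\alpha\sqrt L\,n\sigma .
\]
Let $V=\Delta/(\alpha T)+\alpha Lv/2$. The triangle inequality in $\R^2$ and $n\sqrt{\alpha L}\le1$ give
\[
\Big(\frac{\Delta'}{\alpha T}+\frac{\alpha L}2[D]^2\Big)^{1/2}\le\sqrt V+C\Big(\frac\sigma{\sqrt T}+\alpha\Lambda nW\Big).
\]
Lemma~\ref{lem:descent} now yields
\begin{equation}\label{eq:pre}
X\le B+\sqrt V+C\alpha\Lambda n(X+\sigma)+Cw/\sqrt T .
\end{equation}
The step-size condition also makes the coefficient of $X$ on the right at most $1/2$. Together with Lemma~\ref{lem:basic}, this gives $X\le C(\sigma+\sqrt{\Delta/(\alpha T)}+w/\sqrt T)$. Substitute this bound into the right side of \eqref{eq:pre}, and use $\alpha\Lambda n\sqrt{\Delta/(\alpha T)}\le\sqrt{\Lambda\Delta/T}$. The result is \eqref{eq:main}.

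\paragraph{Part (b).} Now $\|g_t\|\le\sigma+\sqrt{2L\bar\Delta}$ for all $t$. By (F1) and (F3), $\|\hg_t\|$ is bounded, so $\delta_t=O(t^{-1/2})$. Take $t_0=\lceil T/2\rceil$. Since $t/(t-k)\le k+1$ for $k<t$, \eqref{eq:split} gives $\|e_t^\circ\|=O(T^{-1/2})$ for $t_0\le t\le T$. On this window $\omega_t=O(\log T/\sqrt T)$ and $1-\alpha_{t+1}/\alpha_t=O(1/T)$. Hence
\[
[e']=O\Big(\frac{\log T}{\sqrt T}\Big),\quad[D]\le\sqrt v+O\Big(\frac{\log^2T}{\sqrt T}\Big),\quad[U]=O(\log T),\quad\sqrt{\Delta'}\le\sqrt{\bar\Delta}+O\Big(\frac{\log T}{\sqrt T}\Big).
\]
Also $\sum_{t=t_0}^T\alpha_t\ge\alpha\sqrt T/2$ and $h\le\alpha L\sqrt{2/T}$. By Lemma~\ref{lem:descent}, the weighted root mean square of the gradients is at most
\[
\Big(\frac{2\bar\Delta}\alpha+\frac{\alpha Lv}{\sqrt2}\Big)^{1/2}T^{-1/4}+O\Big(\frac{\log T}{\sqrt T}\Big).
\]
Squaring proves the claim.
\end{proof}

\section{The Matching Lower Bound (Theorem~\ref{thm:exact} in main paper)}\label{app:exact}
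Write $\theta=(x,y)\in\R^d\times\R$, and translate so that $\theta_1=0$. For $M>0$, define
\begin{equation}\label{eq:hard}
f_M(x,y)=\frac L2|x|^2+\chi(y),\qquad\chi'(y)=\min\{0,\,-G+L(y-MG)_+\},\qquad G^2=\frac{\Delta}{M+1/(2L)} .
\end{equation}
This function is $L$-smooth, and its initial gap is $MG^2+G^2/(2L)=\Delta$. If $y_t\le MG$ for all $t\le T$, then
\begin{equation}\label{eq:GY}
\Err(T)=G^2+Y^2,\qquad Y=L[x].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The upper bound is Theorem~\ref{thm:upper}(a), which is uniform in $f$. For the lower bound, let $\alpha=\alpha(T)$ be arbitrary.

On $f_M$ the components $x$ and $y$ evolve separately. As long as all inputs in the last coordinate equal $-G$, (F1)--(F3) put the output at time $t$ within $AGq^t(t+1/(1-q))$ of $-G$. These errors sum to at most $C_1G$, with $C_1$ depending only on the filter. Take $M=\alpha(T+C_1)$. By induction $y_t\le MG$ for $t\le T$, so \eqref{eq:GY} holds.

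It suffices to consider a subsequence along which $G^2+Y^2=O(T^{-1/2})$. The bound on $G$ forces $1/\alpha=O(\sqrt T)$, and hence $G^2=(1+o(1))\Delta/(\alpha T)$. From now on we apply the earlier lemmas to the $x$-component alone.

\paragraph{The step size tends to zero.} Take root mean squares over $t\le T-1$. Since $\delta_t\le\|x_t\|+\|x_{t+1}\|$, we have $[\delta]=O(Y)\to0$. Then \eqref{eq:split} gives $[e^\circ]\to0$. But $\delta_t=\alpha\|Lx_t+N_t+e_t^\circ\|$, and $\|N_t\|$ is a constant, which is positive because $v>0$. Thus $\alpha\to0$. Returning to averages over $t\le T$, \eqref{eq:split2} gives $[e^\circ]=O(\alpha)$.

\paragraph{Energy balance.} Use \eqref{eq:gordin}, in which $\E N_t=0$ and $\|D_t\|^2=v$. Put $z_t=x_t-\alpha U_t$ and $p_t=Lx_t+e_t^\circ$, so that $z_{t+1}=z_t-\alpha(p_t+D_t)$. Since $\sum_{t\le T}\|x_t\|^2=O(\sqrt T)$, there is an integer $T'\in[T-T^{3/4},T]$ with $\|x_{T'}\|\to0$, and then $\|z_{T'}\|\to0$. Expand $\|z_{t+1}\|^2$ and sum over $t<T'$:
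\[
\frac1T\sum_{t<T'}\E\langle Lz_t,p_t\rangle\ge\frac{\alpha L}{2T}\sum_{t<T'}\|D_t+p_t\|^2-\frac{L\|z_{T'}\|^2}{2\alpha T}.
\]
The left side is at most $(Y+O(\alpha))^2$. Since $[p]\to0$ and $1/(\alpha T)=O(\alpha)$, the right side equals $\frac12\alpha L(v+o(1))$. Hence $Y^2\ge(1-o(1))\alpha Lv/2$, and
\[
\Err(T)\ge(1-o(1))\Big(\frac\Delta{\alpha T}+\frac{\alpha Lv}2\Big)\ge(1-o(1))\sqrt{\frac{2L\Delta v}T}.\qedhere
\]
\end{proof}

\section{Asymmetric Noise (Theorem~\ref{thm:skew} in main paper)}\label{app:skew}
\begin{proof}[Proof of Remark~\ref{rem:bias}]
Let $b=\E N_t$, so that $|b|=B$. Let $\tilde f=f+\langle b,\cdot\rangle$, which is bounded below, and put $\tilde X=[\nabla\tilde f(\theta)]$. By \eqref{eq:gordin},
\[
\hg_t=\nabla\tilde f(\theta_t)+D_t+U_t-U_{t+1}+e^\circ_t .
\]
Apply Lemma~\ref{lem:descent} to $\tilde f$, using \eqref{eq:split2} and $X\le\tilde X+B$. This gives $\tilde X\le o(1)+O(\alpha)\tilde X$. Thus $\tilde X\to0$ and $X\to B$.

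For an example with $B>0$, let $Y_k$ be independent, equal to $\sigma$ with probability $p$ and to $0$ otherwise. Take the noise history $(Y_k-p\sigma)_k$. By (F2), $b=\E\varphi(Y)-p\sigma$. By (F1),
\[
\E\varphi(Y)=\sum_{k\ge0}\E\big[\varphi(Y_0,\dots,Y_k,0,\dots)-\varphi(Y_0,\dots,Y_{k-1},0,\dots)\big].
\]
After division by $p$, the $k$th term is bounded by $A\sigma q^k$ and tends to $\varphi(\sigma\mathbf 1_k)$ as $p\to0$. So $b=(\kappa-1)\sigma p+o(p)$, and Lemma~\ref{lem:kappa}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skew}]
\textbf{(a)} We use Goldstein's theorem~\cite{Gol}. For $k$ i.i.d.\ centred variables $Z_j$ of variance $s^2>0$, the distribution function of $\sum_jZ_j/(s\sqrt k)$ is within $\E|Z_1|^3/(s^3\sqrt k)$ of the standard normal one in $L^1(\R)$.

Under the quantile coupling, coordinate $i$ of the batch noise is therefore within $\E|\zeta_i|^3/(k\E\zeta_i^2)$, in mean absolute value, of a centred Gaussian. Couple independently at all times. Since $\varphi$ is odd, it has mean zero on the Gaussian history. The scalar form of (F1) gives
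\[
|\E N^\theta_{t,i}|\le\frac Ck\,\frac{\E|\zeta_i|^3}{\E\zeta_i^2},
\]
and so $B\le C\Gamma/k$. The batch noise satisfies Assumption~\ref{ass} with $\sigma/\sqrt k$ in place of $\sigma$, so $v\le C\sigma^2/k$. With the stated parameters, the step-size condition holds for large $S$, and every term of \eqref{eq:main} is $O(S^{-1/4})$.

\textbf{(b)} Let $b=\E N_t$ and use \eqref{eq:gordin}. Lemma~\ref{lem:descent} applies with $e_t=e^\circ_t+b-\hb_t$, $[D]=\sqrt v$ and $\|U_t\|\le C\sigma$. We have $|\hb_1-b|\le C\sigma$ and
\[
\hb_{t+1}-b=\frac1t\sum_{j=1}^t(D_j-\zeta_j)+\frac{U_1-U_{t+1}}t+\frac1t\sum_{j=1}^te_j^\circ .
\]
The $D_j-\zeta_j$ are martingale differences, so the first two terms have norm at most $C\sigma/\sqrt t$. Hardy's inequality for the third gives $[e]\le3[e^\circ]+C\sigma\sqrt{\log T/T}$. By \eqref{eq:split2} and Lemma~\ref{lem:descent},
\[
X\le\sqrt{\frac\Delta{\alpha T}+\frac{\alpha Lv}2}+C\alpha L(X+\sigma)+C\sqrt{\frac{\sigma^2\log T+L\Delta}T}.
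\]
Remove $X$ from the right side as after \eqref{eq:pre}.

\textbf{(c)} The recursion for $\hb_t$ gives $\hg_t-\hb_t=g_t+2(\hb_{t+1}-\hb_t)$. So Lemma~\ref{lem:descent} applies with $D_t=\zeta_t$, $U_t=-2\hb_t$ and $e_t=0$. Here $U_1=0$, and $[U]\le4[\hg-g]\le CW$ by Lemma~\ref{lem:split} and its proof. Thus
\[
X\le\sqrt{\frac\Delta{\alpha T}+\frac{\alpha L\sigma^2}2}+C\alpha LW .
\]
For $\alpha L\le1/C$, this yields $X^2\le C(\Delta/(\alpha T)+\alpha L\sigma^2)$. Substitute the value of $\alpha$.
\end{proof}

\section{Sparse Noise (Section~\ref{sec:sep} in main paper)}\label{app:sep}
\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
\textbf{The variance.} Under (S2), each coordinate receives at most one impulse, and $\varphi$ is odd. Hence $D_t=\kappa\xi_t$.

Under (S1), fix a coordinate $i\le d$. Let $y^k$ be its noise history at time $k\ge0$, with the entry from time $0$ replaced by zero. Put
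\[
I(z)=\sum_{k\ge0}\big(\varphi(y^k+z\mathbf 1_k)-\varphi(y^k)\big).
\]
Then $I(0)=0$ and $D_{0,i}=P_0I(\xi_{0,i})$. For $z=\pm\sigma$, (F1) gives
\[
|\varphi(y^k+z\mathbf 1_k)-\varphi(y^k)-\varphi(z\mathbf 1_k)|\le2A\min\{\sigma q^k,|y^k|_q\}\le2A\big(\sigma q^k|y^k|_q\big)^{1/2}.
\]
Since $\E|y^k|_q\le C\sigma/d$, summing over $k$ gives $\|I(z)-\kappa z\|\le C\sigma/\sqrt d$. The entry $\xi_{0,i}$ is independent of the $y^k$ and is nonzero with probability $1/d$. So $\|D_{0,i}-\kappa\xi_{0,i}\|\le C\sigma/d$. Summing squares over $i$ gives $\|D_0-\kappa\xi_0\|\le C\sigma/\sqrt d$.

\textbf{The impulse response.} Measure in units of $\sigma$. At $j$ steps after an impulse, the momentum is $\nu\beta_1^j$. The residuals are $r_0=\beta_1$ and $r_j=-\nu\beta_1^j$ for $j\ge1$. The gain is
\[
k_j=\Big(\frac{S_j}{S_j+r_j^2+\varepsilon/\sigma^2}\Big)^\gamma,\qquad S_j=c(1-\beta_2)\sum_{i=0}^j\beta_2^{j-i}r_i^2 .
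\]
Since $\nu\sum_{j\ge1}\beta_1^j=\beta_1$, we obtain
\begin{equation}\label{eq:kappa}
\kappa=1-\nu\sum_{j\ge1}\beta_1^j(k_j-k_0)=\nu+\beta_1k_0+\nu\sum_{j\ge1}\beta_1^j(1-k_j)>0 .
\end{equation}
By dominated convergence, this expression is continuous at $\varepsilon=0$. At $\varepsilon=0$ we have $S_j/r_j^2>c(1-\beta_2)=S_0/r_0^2$ for $j\ge1$. So $k_j>k_0$, which proves (a).

If $\beta_2=\beta_1^2$, then $c(1-\beta_2)=\nu^2$. It follows that $k_0\le\nu^{2\gamma}$, and that $S_j\ge\nu^2\beta_1^{2j}r_0^2=\beta_1^2r_j^2$ for $j\ge1$. In case (b), at $\varepsilon=0$, we get $k_j\ge(0.9801/1.9801)^{1/2}>0.7$. Hence $\kappa<0.01+0.01+0.3<1/3$.

In case (c), every $j\ge1$ with $\beta_1^j\ge\nu$ has $r_j^2\ge\varepsilon/\sigma^2$. For these indices,
\[
k_j\ge\Big(\frac{\beta_1^2}{\beta_1^2+2}\Big)^\gamma\ge9^{-\gamma}\ge1-\gamma\log9 .
\]
The remaining indices contribute at most $\nu$ to the last term of \eqref{eq:kappa}.
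\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\textbf{(a)} Put $\lambda=\alpha uL$, $H_m=\sum_{k=0}^{m-1}\beta^k$, $H=H_T$ and $\mu=\lambda H$. Use the function \eqref{eq:hard} with $M=\alpha uTH$. By induction, $y_t=\alpha uG\sum_{s<t}H_s\le MG$. So \eqref{eq:GY} holds with $G^2=L\Delta/(\mu T+1/2)$.

The other component is $x_t=-\alpha u\sum_{s=1}^{t-1}h_{t-s}\xi_s$, where
\[
h_0=0,\qquad h_1=1,\qquad h_{k+2}=(1+\beta-\lambda)h_{k+1}-\beta h_k .
\]
Let $n=\lfloor T/2\rfloor$ and $\Sigma=\sum_{k\le n}h_k^2$. The noises are orthogonal in $L^2$, so $Y^2\ge\lambda^2\sigma^2\Sigma/2$.

To bound $\Sigma$ from below, let $p_k=h_{k+1}-h_k$. The recursion gives $h_{k+1}^2-h_kh_{k+2}=\beta^k$ and $p_k-p_{k+1}=(1-\beta)p_k+\lambda h_{k+1}$. Therefore
\begin{align*}
\beta^k&=h_{k+1}p_k-h_kp_{k+1}\\
&=(h_{k+1}p_{k+1}-h_kp_k)+(1-\beta)(h_{k+1}^2-h_k^2)+\lambda h_{k+1}(h_{k+1}+h_k).
\end{align*}
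Sum over $k<m$ and use $h_mp_m\le(h_{m+1}^2-h_m^2)/2$. For $1\le m<n$, this gives
\[
\frac mTH\le H_m\le\tfrac12(h_{m+1}^2-h_m^2)+(1-\beta)h_m^2+2\lambda\Sigma .
\]
Multiply by $n-m$ and sum over $m$. Since $H\le T$ and $1-\beta\le1/H$,
\[
\frac{n^3-n}{6T}H\le\Big(\frac12+(1-\beta)n+\lambda n^2\Big)\Sigma\le\Big(\frac TH+\lambda T^2\Big)\Sigma .
\]
For an absolute constant $c_1>0$, we conclude that
\[
\Err(T)\ge\frac{L\Delta}{\mu T+1/2}+c_1\sigma^2\frac{\mu^2T}{\mu T+1}.
\]
If $\mu T\le1$, the first term is at least $2L\Delta/3$. Otherwise the sum is at least $2L\Delta/(3\mu T)+c_1\sigma^2\mu/2$, which is at least a constant times $\sigma\sqrt{L\Delta/T}$.

\textbf{(b)} By Lemma~\ref{lem:sgdf}, when $\beta_2=\beta_1^2$ the constants in Theorem~\ref{thm:upper}(a) and Lemma~\ref{lem:kappa} are at most $(2/\nu)^{r}$ for an absolute $r\ge1$. This holds uniformly in $\gamma$, $\varepsilon$ and $d$. Choose $a=1/(10r)$. Then these constants are at most $T^{1/8}$ for large $T$.

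We have $\nu^{2\gamma}=1/\log T$, so Lemma~\ref{lem:kappa}(c) gives $\kappa=O(\lambda_T)$. For both noises it follows that $\sqrt v\le(\kappa+T^{-3/8})\sigma=O(\lambda_T\sigma)$, with an absolute implied constant. Both noises are symmetric, so $B=0$, and both have $\ell=0$.

Since $\alpha=O(\log T/\sqrt T)$, the step-size condition of Theorem~\ref{thm:upper}(a) holds for large $T$. In \eqref{eq:main},
\[
\frac\Delta{\alpha T}+\frac{\alpha Lv}2=O\Big(\lambda_T\,\sigma\sqrt{\frac{L\Delta}T}\Big)
\]
with an absolute constant. The remainder is $O(T^{-3/8}\log^2T)$, which is $o(\lambda_T^{1/2}T^{-1/4})$. Squaring completes the proof.
\end{proof}

\end{document}
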